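# Optimal rates for semiparametric GEE in partially linear single-index models for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Liang and Wang (2015) proved asymptotic normality of a semiparametric GEE estimator in the longitudinal partially linear single-index model. Their theorem requires bounded weight matrices and slowly growing cluster sizes, and its rate is at most the square root of the number of observations. We remove both restrictions for a modified estimator. For every error covariance matrix, a scalar equation gives an attainable rate. For Gaussian errors of Matérn type observed at random times, we evaluate this rate and prove that it is minimax optimal for arbitrary unbalanced designs. It can be polynomially faster than root-$n$ even with two visits per subject. Up to and including the smoothness of AR(1) errors, we also find the exact efficiency constant. For sparse AR(1) data and a link of smoothness $s$, the attainable information is $2s/(2s+1)$ times the value given by the usual GEE formula. It is attained by weights that contain no covariance parameter.

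## 1. Introduction

The partially linear single-index model for longitudinal data is
$$
Y_{ij}=Z_{ij}^\top\beta_0+\eta_0(X_{ij}^\top\theta_0)+e_i(t_{ij}),\qquad i=1,\dots,n,\quad j=1,\dots,m_i. \tag{1.1}
$$
Here $\beta_0\in\mathbb R^d$, $\theta_0$ is a unit vector in $\mathbb R^p$, the link $\eta_0$ is unknown, and the visit times $t_{ij}$ lie in a bounded interval. For independent data the model is due to Carroll et al. (1997). We write $N=\sum_i m_i$ and ask how accurately $\gamma_0=(\beta_0^\top,\theta_0^\top)^\top$ can be estimated.

Chen, Li, Liang and Wang (2015), called CLLW below, proposed a semiparametric generalized estimating equation (GEE) estimator for sparse and dense data. Their Theorem 1 takes the covariates to be i.i.d. and independent of the errors, and gives a normal limit at a rate $\omega_n^{1/2}$. Two hypotheses limit its scope:

* The weight matrices have bounded eigenvalues, which forces $\omega_n=O(N)$.
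* The cluster sizes satisfy $\max_i m_i^4=o(\omega_n)$, which forces $m=o(n^{1/3})$ in a balanced design.

The first hypothesis excludes inverse covariance weights for AR(1) errors at random times, because some visits are very close together. CLLW also left the question of efficiency open in their Remark 2.

Efficiency in the root-$n$ setting was treated by Cai and Wang (2019) for model (1.1), and by Wang, Carroll and Lin (2005) and Cheng, Zhou and Huang (2014) for related models. Ma (2012) and Young and Shah (2024) allow growing clusters in additive and partially linear models. Zhang et al. (2026) study a generalized version of (1.1) with bounded clusters and well-conditioned working covariances. These papers allow dependent covariates within subjects, whereas we keep the covariate design of CLLW. In spatial linear regression, Bolin and Wallin (2024) and Datta and Stein (2025) show that estimation of a slope depends on how rough the covariate is relative to the error. To our knowledge, the optimal rate in (1.1) has not been determined when the error covariance is nearly singular.

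We first extend the CLLW expansion to unbounded weights and arbitrary cluster sizes. We then show that the unknown link costs no more, in rate, than a small measurement error of explicit variance. For errors with mean-square Hölder exponent $H$ and a link of smoothness $s\ge2$, we prove matching lower bounds. In a balanced design the optimal rates are as follows.

| Error process | Optimal rate | Exact constant obtained |
|---|---|---|
| With measurement error | $(nm)^{1/2}$ | yes |
| $0<H<1/2$ | $(nm^{1+2H})^{1/2}$ | yes |
| AR(1), $H=1/2$ | $\{nm^2\log(nm)\}^{1/2}$ | yes |
| $1/2<H<1$ | $(nm^2)^{H(2s+1)/(2s+2H)}$ | no |

Only $N\to\infty$ is needed, so either $m\ge2$ or $n\ge1$ may stay fixed.

Section 2 defines the estimator, and Section 3 gives its large sample theory. Section 4 discusses the weights and proves optimality, and Section 5 concludes. The assumptions are in Appendix A, the main proofs in Appendix B and the auxiliary lemmas in Appendix C.

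## 2. Estimation methodology

Label the observations by $\ell=1,\dots,N$, and stack the responses and errors into vectors $Y$ and $e$. Let $W\ne0$ be a positive semi-definite $N\times N$ weight matrix, which may depend on the visit times, and let $K$ be a smoothing parameter. CLLW fit the link under working independence. We profile it out with the weights $W$, as in spline GEE (Cheng, Zhou and Huang, 2014).

Put $f_{\gamma,\eta}=Z^\top\beta+\eta(X^\top\theta)$, and fix a set $\mathcal I$ of $K$ observations. The pilot estimator $(\tilde\gamma,\tilde\eta)$ minimizes the sample variance of the residuals $Y_\ell-f_{\gamma,\eta}(X_\ell,Z_\ell)$, $\ell\in\mathcal I$, over the parameter space $\mathcal P$ of Assumption 2.

For a unit vector $\theta$, let $B_\theta$ be a matrix with two groups of columns:

* a basis of the piecewise polynomials of degree less than $\lceil s\rceil$ on $K$ equal subintervals of $[-1,1]$, evaluated at the $X_\ell^\top\theta$;
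* the $K$ coordinate vectors of the pilot observations.

Let $P_\theta=\operatorname{diag}(I_d,I_p-\theta\theta^\top)$, and let $D_\theta$ have rows $(Z_\ell^\top,\dot{\tilde\eta}(X_\ell^\top\theta)X_\ell^\top)P_\theta$. With $^+$ denoting the Moore–Penrose inverse, define
$$
A_\theta=W-WB_\theta(B_\theta^\top WB_\theta)^+B_\theta^\top W,
$$
$$
F(\theta)=\Pi\Big\{\binom{0}{\theta}+(D_\theta^\top A_\theta D_\theta)^+D_\theta^\top A_\theta Y\Big\}, \tag{2.1}
$$
where $\Pi$ rescales the last $p$ coordinates to unit length. Thus $F(\theta)$ solves the profiled GEE linearized at $\theta$.

We iterate (2.1) within shrinking trust regions. Put $h_l=2^{-l}/\log K$, and let $\mathcal G_l$ be a maximal $h_l$-separated subset of the unit sphere. Start from $\gamma^{(0)}=\tilde\gamma$. Given $\gamma^{(l)}$, let $\vartheta_l$ be a point of $\mathcal G_l$ nearest to its index component, and set
$$
\gamma^{(l+1)}=\begin{cases}F(\vartheta_l),&\|F(\vartheta_l)-\gamma^{(l)}\|\le2h_l,\\ \gamma^{(l)},&\text{otherwise.}\end{cases} \tag{2.2}
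$$
The estimator $\hat\gamma$ is $\gamma^{(l)}$ at the first $l$ with $h_l\le K^{-s-2}$. It takes $O(\log K)$ steps and is unchanged when $W$ is rescaled. The rounding is Le Cam's discretization device (van der Vaart, 1998, Section 5.7), applied at each scale.

## 3. Theoretical properties

In this section we condition on the visit times. Limits are taken as $N\to\infty$, and $\|\cdot\|$ is the Euclidean or operator norm. Let $V=\mathrm E(ee^\top)$ and
$$
\tau=\operatorname{tr}W,\qquad w=\|W\|,\qquad \chi=\operatorname{tr}(WVW),\qquad \kappa=\|W^{1/2}VW^{1/2}\|.
$$
Write $\rho_Z(u|\theta)=\mathrm E(Z\mid X^\top\theta=u)$, and define $\rho_X$ likewise. Let $\Lambda$ have rows $\Lambda_\ell^\top$, where
$$
\Lambda_\ell=\begin{pmatrix}Z_\ell-\rho_Z(X_\ell^\top\theta_0|\theta_0)\\ \dot\eta_0(X_\ell^\top\theta_0)\{X_\ell-\rho_X(X_\ell^\top\theta_0|\theta_0)\}\end{pmatrix},
$$
and let $\Gamma=\lim\operatorname{Cov}(\Lambda_\ell)$. The limit appears because Assumption 2 lets the true parameter move with $N$, which makes the results locally uniform. Finally, put
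$$
b_N=(Kw\kappa)^{1/2}+(w\tau)^{1/2}K^{-s}+\tau K^{-s-1}+(\tau\kappa/K)^{1/2},\qquad r_N=\frac{\chi^{1/2}+b_N}{\tau}.
$$

**Theorem 1.** *Under Assumptions 1–4 there is a constant $c_0>0$ with the following property. Suppose that $K\to\infty$, $Kw\le c_0\tau$ and $r_N\log K\to0$.*

*(i) We have $\hat\gamma-\gamma_0=O_P(r_N)$.*

*(ii) If $Kw=o(\tau)$ and $b_N=o(\chi^{1/2})$, then*
$$
\hat\gamma-\gamma_0=\tau^{-1}\Gamma^+\Lambda^\top We+o_P(\chi^{1/2}/\tau). \tag{3.1}
$$

*(iii) If, in addition to the conditions of (ii),*
$$
\|We\|^2/\chi\xrightarrow{P}1,\qquad \max_\ell(We)_\ell^2/\chi\xrightarrow{P}0, \tag{3.2}
$$
*then*
$$
\tau\chi^{-1/2}(\hat\gamma-\gamma_0)\xrightarrow{d}\mathrm N(0,\Gamma^+). \tag{3.3}
$$
*For Gaussian errors, (3.2) follows from the conditions of (ii).*

**Remark 1.** Suppose that the hypotheses of CLLW's Theorem 1 also hold, with their matrix $\Omega_1$ nonzero. Then $w=O(1)$ and $\tau\asymp\chi\asymp\omega_n$, and their matrices are $\Omega_0=\lim\tau\Gamma/\omega_n$ and $\Omega_1=\lim\chi\Gamma/\omega_n$. Moreover,
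$$
\kappa\le\|V\|^{1/2}\|WVW\|^{1/2}=O(\max_i m_i^{1/2})=o(\omega_n^{1/8}).
$$
Part (ii) therefore applies with $s=2$ and $K\asymp\omega_n^{1/5}$. It gives their linear expansion, with their covariance $\Omega_0^+\Omega_1\Omega_0^+$. Theorem 1 itself does not require bounded weights, a restriction on the $m_i$, or independence of errors across subjects.

We next choose $W$ and $K$. Put $\Phi(\lambda)=\operatorname{tr}(V+\lambda I)^{-1}$. Let $k_*$ be the unique positive root of
$$
\operatorname{tr}(I+k^{2s}V)^{-1}=k, \tag{3.4}
$$
and set
$$
\lambda_*=k_*^{-2s},\qquad \omega_*=k_*^{2s+1}=\Phi(\lambda_*).
$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold. The matrix $V$ may be singular. Then $N=O(\omega_*)$, and the following statements hold.*

*(i) Let $\kappa=O(1)$, $\lambda_*w=O(1)$ and $\omega_*=O(\tau)$, as is the case for $W=(V+\lambda_*I)^{-1}$. If $K=\lceil ck_*\rceil$ with $c>0$ small enough, then*
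$$
\hat\gamma-\gamma_0=O_P(\omega_*^{-1/2}).
$$

*(ii) Let $\kappa\le1$, $\lambda_*w\to0$, $\tau/\omega_*\to1$ and $K\asymp k_*$. If the errors are Gaussian, or if (3.2) holds, then*
$$
\omega_*^{1/2}(\hat\gamma-\gamma_0)\xrightarrow{d}\mathrm N(0,\Gamma^+). \tag{3.5}
$$

**Remark 2.** The number $\lambda_*$ is the order of the squared error made by approximating the link on $k_*$ intervals. The left side of (3.4) is a smoothed count of the contrasts whose noise is below this level. At $k_*$ these contrasts are just numerous enough to fit the link.

The Cauchy–Schwarz inequality for traces gives, for every $W$ and $\lambda>0$,
$$
\tau^2\le\operatorname{tr}\{W(V+\lambda I)W\}\,\Phi(\lambda)\le(\chi+\lambda w\tau)\Phi(\lambda). \tag{3.6}
$$
Hence all the weights in Remark 1 have $\tau^2/\chi\le(1+o(1))\omega_*$, and the rate in Theorem 2 is never slower than theirs.

## 4. Choice of weight matrices and optimal rates

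The rate in Theorem 2 does not require exact knowledge of $V$. Suppose that a working covariance $V^\dagger$ satisfies $cV^\dagger\le V\le CV^\dagger$. Replacing $V$ by $V^\dagger$ changes the nonincreasing left side of (3.4), and hence its root, by a bounded factor. The weights $(V^\dagger+\lambda_*^\dagger I)^{-1}$ computed from $V^\dagger$ therefore satisfy part (i).

We now take random visit times and a Gaussian error process of index $H\in[0,1)$, as specified in Assumption 5. The value $H=0$ denotes a process with measurement error. The value $H=1/2$ denotes the AR(1) covariance $\sigma^2e^{-\phi|t-t'|}$. Let
$$
S=\sum_i m_i(m_i-1),\qquad \alpha=\frac{s}{s+H},
$$
and define
$$
\varpi=\begin{cases}\sum_i m_i^{1+2H},&0\le H<1/2,\\[4pt] \dfrac{\int f_T^2}{\sigma^2\phi}\displaystyle\sum_i m_i(m_i-1)\log\frac{S^{\alpha}}{m_i},&H=1/2,\\[8pt] S^{H(2s+1)/(s+H)},&1/2<H<1,\end{cases} \tag{4.1}
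$$
where $f_T$ is the density of the visit times.

A *gap* is the interval between two consecutive visits of one subject. We write $\Delta$ for its length and $\nabla y$ for the increment of $y\in\mathbb R^N$ across it. For AR(1) errors we define $W$ by
$$
y^\top Wy=\sum_{\text{gaps}}\frac{(\nabla y)^2}{\max\{\Delta,S^{-2s/(2s+1)}\}}. \tag{4.2}
$$
Differencing is a familiar way to remove a smooth trend (Yatchew, 1997). Here it removes most of the error process.

**Theorem 3.** *Suppose that Assumptions 1–5 hold. Then $\omega_*/\varpi$ and $\varpi/\omega_*$ are bounded in probability, so the estimator in Theorem 2(i) has error $O_P(\varpi^{-1/2})$. Furthermore:*

*(i) If $H<1/2$, then $\omega_*/\operatorname{tr}V^{-1}\xrightarrow{P}1$. The limit (3.5) holds with $W=\{V+(\lambda_*\log N)I\}^{-1}$ and $K=\lceil k_*\rceil$.*

*(ii) If $H=1/2$, then $\omega_*/\varpi\xrightarrow{P}1$. The limit (3.5) holds with the weights (4.2) and $K=\lceil(S\log S)^{1/(2s+1)}\rceil$. In contrast, $\operatorname{tr}V^{-1}$ is equivalent in probability to (4.1) with $\alpha$ replaced by $1$.*

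*(iii) If $H>1/2$, let $a_N\to\infty$ with $a_N\le\log N$. The limit (3.3) holds with $W=(V+a_N\lambda_*I)^{-1}$ and $K=\lceil k_*\rceil$. With probability tending to one, $\tau^2/\chi\asymp a_N^{1/(2H)-1}\varpi$.*

The next theorem shows that no estimator does better. Let $(\bar\gamma,\bar\eta)$ be the limit point in Assumption 2, and put
$$
\mathcal P_N=\{(\gamma,\eta)\in\mathcal P:\ \|\gamma-\bar\gamma\|+\|\eta-\bar\eta\|_{C^1}\le1/\log N\}.
$$

**Theorem 4.** *Suppose that Assumptions 1–5 hold. Suppose also that $\bar\gamma$ is interior to $\mathcal B\times\Theta$, with the interior of $\Theta$ taken in the sphere, and that $\|\bar\eta\|_s<L$. For a vector $q$ with $q^\top\Gamma^+q>0$, let*
$$
\mathcal R=\lim_{M\to\infty}\liminf_{N\to\infty}\ \inf_T\sup_{(\gamma,\eta)\in\mathcal P_N}\mathrm E_{\gamma,\eta}\min\{\omega_*(T-q^\top\gamma)^2,M\}.
$$
*The infimum is over all estimators, which may use the laws of the covariates and errors. Then $\mathcal R=q^\top\Gamma^+q$ if $H\le1/2$, and $\mathcal R>0$ if $H>1/2$.*

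**Corollary 1.** *For AR(1) errors under the conditions of Theorem 4, the ratio $\omega_*/\operatorname{tr}V^{-1}$ converges in probability to $2s/(2s+1)$ if the $m_i$ are bounded, and to $(2s-1)/(2s+1)$ if $n=1$.*

This follows by comparing the two expressions in Theorem 3(ii).

**Remark 3.** With $W=V^{-1}$, the GEE sandwich formula gives the covariance $\Gamma^+/\operatorname{tr}V^{-1}$. For $H<1/2$ this is the exact bound. In particular, with Gaussian errors that include measurement error, the estimator in CLLW's Corollary 1 already has the optimal limiting covariance whenever their theorem applies.

For AR(1) errors no estimator attains that covariance locally uniformly. With sparse data and $s=2$, the optimal covariance is $5/4$ times as large. For $H>1/2$ the smoothness of the link enters the exponent. For example, $s=2$ and $H=3/4$ give the optimal rate $n^{15/22}$ with two visits per subject.

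## 5. Conclusions and discussions

Allowing unbounded weights leads to rates faster than $N^{1/2}$, with no restriction on the growth of the clusters. For the processes of Section 4 these rates are optimal, and for $H\le1/2$ the limiting covariance is optimal as well. The gain relies on the assumption, shared with CLLW's Theorem 1, that the covariates are drawn afresh at every visit.

Several questions remain. For $H>1/2$ we obtain normality arbitrarily close to the optimal rate, but not the optimal constant. We do not claim that $\omega_*$ is optimal for every matrix $V$. We also treat $s$ and $H$ as known and do not analyze weights estimated from the responses. The exact constant in Theorem 3(i) uses $V$, whereas Theorem 3(ii) needs no covariance parameter.

## Appendix A: Regularity conditions

**Assumption 1.** The pairs $(X_\ell,Z_\ell)$ are i.i.d. with a fixed law and are independent of the errors and visit times. The support $\mathcal X$ of $X$ is a connected subset of the unit ball, and $\mathrm E(\|Z\|^{2+\delta}\mid X)\le C$ for some $\delta\in(0,2]$. Given the times, the errors have mean zero and uniformly bounded variances.

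For a function on $[-1,1]$, let $\|\eta\|_s$ be $\sum_{0\le j<s}\|\eta^{(j)}\|_\infty$ plus the Hölder constant of order $s-\lceil s\rceil+1$ of $\eta^{(\lceil s\rceil-1)}$.

**Assumption 2.** For some $s\ge2$, the parameter space is $\mathcal P=\mathcal B\times\Theta\times\{\eta:\|\eta\|_s\le L\}$. Here $\mathcal B\subset\mathbb R^d$ is compact and $\Theta$ is a compact set of unit vectors. The true value $(\gamma_0,\eta_0)\in\mathcal P$ may depend on $N$, and it converges in $\mathbb R^{d+p}\times C^1$ to $(\bar\gamma,\bar\eta)$.

**Assumption 3.** For $\theta$ in a closed neighborhood of $\bar\theta$ in the sphere, $\rho_Z(u|\theta)$ and $\rho_X(u|\theta)$ have versions that are jointly continuous and uniformly Lipschitz in $u\in[-1,1]$. The index $X^\top\bar\theta$ has a bounded density.

**Assumption 4.** If $(\gamma,\eta)\in\mathcal P$ and $f_{\gamma,\eta}-f_{\bar\gamma,\bar\eta}$ is almost surely constant, then $\gamma=\bar\gamma$. The matrix $\Gamma$ has rank $d+p-1$.

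**Assumption 5.** Every $m_i$ is at least $2$. The visit times are i.i.d. with a continuous positive density $f_T$ on $[0,1]$. The $e_i(\cdot)$ are independent of the times and are independent copies of a fixed centered Gaussian process of one of the following types.

* $H=0$: a stationary process plus independent measurement errors with a fixed positive variance.
* $H\in(0,1)\setminus\{1/2\}$: a stationary process whose spectral density lies between two positive multiples of $(1+\xi^2)^{-H-1/2}$.
* $H=1/2$: the process with covariance $\sigma^2e^{-\phi|t-t'|}$, where $\sigma,\phi>0$.

**Remark 4.** Assumption 1 is the sampling scheme of CLLW without independence between subjects, and $s=2$ covers their twice continuously differentiable links. Connected support, the conditional form of the moment bound, the known bounds in $\mathcal P$, continuity of the conditional means in $\theta$, smoothness of $\rho_X$ and global identification are not in their list. We do not need their positivity and differentiability of the index density.

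By continuity, $\Gamma$ is $\operatorname{Cov}(\Lambda_\ell)$ evaluated at $(\bar\gamma,\bar\eta)$, and its null space is spanned by $(0^\top,\bar\theta^\top)^\top$. The conditions on the covariates and on identification hold, for example, if $X$ is uniform on the ball, $Z$ is bounded and independent of $X$ with nonsingular covariance, $\bar\eta$ is nonconstant and $-\bar\theta\notin\Theta$.

## Appendix B: Proofs of the main results

The letters $c$ and $C$ denote positive constants that may change from line to line. For AR(1) errors we put $\varsigma^2=2\sigma^2\phi$.

### B.1. Proof of Theorem 1

We work on the event $\mathcal E$ of Lemma 1, whose probability tends to one. Fix $M\ge1$, and let $l_1$ be the last level with $h_l\ge Mr_N$. It exists for large $N$ because $r_N\log K\to0$. Since $r_N\ge K^{-s-1}$, it precedes the stopping level and is $O(\log K)$.

At most $5^p$ points of $\mathcal G_l$ lie within $2h_l$ of $\theta_0$. By Lemma 2(i), all such points at all levels $l\le l_1$ satisfy $\|F(\theta)-\gamma_0\|\le h_l/2$, except with probability at most
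$$
C\sum_{l\le l_1}(K^{-c}+r_N/h_l)\le C/M+o(1).
$$
Exclude this event. If $l\le l_1$ and $\|\gamma^{(l)}-\gamma_0\|\le h_l$, then $\|\vartheta_l-\theta_0\|\le2h_l$. The step is therefore accepted, and $\|\gamma^{(l+1)}-\gamma_0\|\le h_{l+1}$. On $\mathcal E$ this induction starts at $l=0$. The steps after level $l_1$ have total length at most $4h_{l_1+1}<4Mr_N$. All later iterates thus lie within $5Mr_N$ of $\gamma_0$, which proves (i).

For (ii), fix $\epsilon\in(0,1)$ and let $l_2$ be the last level with $h_l\ge\epsilon r_N$. Step $l_1$ was accepted, so $\gamma^{(l_2+1)}=F(\vartheta_l)$ for some $l\in[l_1,l_2]$. This $\vartheta_l$ belongs to
$$
\Big\{\theta\in\bigcup_{l=l_1}^{l_2}\mathcal G_l:\ \|\theta-\theta_0\|\le7Mr_N\Big\}.
$$
The set is nonrandom, and its cardinality is bounded for fixed $M$ and $\epsilon$. By Lemma 2(ii), $\gamma^{(l_2+1)}$ has the expansion (3.1). Also $\|\hat\gamma-\gamma^{(l_2+1)}\|\le4\epsilon r_N$. Letting $\epsilon\to0$ and $M\to\infty$ proves (ii).

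Given $e$, the vector $\Lambda^\top We=\sum_\ell(We)_\ell\Lambda_\ell$ is a weighted sum of centered i.i.d. vectors with bounded moments of order $2+\delta$. Under (3.2), Lyapunov's theorem gives $\chi^{-1/2}\Lambda^\top We\xrightarrow{d}\mathrm N(0,\Gamma)$, and (3.3) follows.

Finally, $\|WVW\|\le w\kappa=o(\chi)$. For Gaussian errors, both $\operatorname{Var}\|We\|^2$ and $\mathrm E\sum_\ell(We)_\ell^4$ are at most $3\|WVW\|\chi=o(\chi^2)$. This proves (3.2). ∎

### B.2. Proof of Theorem 2

Since $\operatorname{tr}V\le CN$, Jensen's inequality gives $k_*\ge N/(1+Ck_*^{2s})$. Hence $k_*\to\infty$ and $N=O(\omega_*)$. We always have $\chi\le\kappa\tau$. When $K\asymp k_*$ and $\kappa=O(1)$,
$$
Kw=(K/k_*)\lambda_*w\,\omega_*,\qquad b_N^2\le C\Big\{\lambda_*w(\omega_*+\tau)+\frac{\tau^2}{k_*\omega_*}+\frac{\tau}{k_*}\Big\}. \tag{B.1}
$$

In case (i), this gives $Kw\le c_0\tau$ for small $c$, and $r_N=O(\omega_*^{-1/2})$. Theorem 1(i) applies.

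In case (ii), it gives $Kw=o(\tau)$ and $b_N^2=o(\omega_*)$. By (3.6),
$$
\tau^2/\omega_*-\lambda_*w\tau\le\chi\le\tau,
$$
so $\chi/\omega_*\to1$. Theorem 1(iii) applies. ∎

### B.3. Proof of Theorem 3

We use the spacings $\nu_\ell$ and the sums $Q,\tilde Q,Q'$ defined before Lemma 3. Conditions on the visit times need only be verified in probability, since Theorems 1 and 2 can then be applied along almost surely convergent subsequences. Note that
$$
k\mapsto\Phi(k^{-2s})/k^{2s+1}\quad\text{is decreasing and equals }1\text{ at }k_*. \tag{B.2}
$$

*(i)* The $\nu_\ell$ of one subject sum to at most $2$, so Jensen's inequality gives $Q(0)\ge c\varpi$. By (C.6), $\mathrm EQ(0)\le C\varpi$. By (C.7) and (C.9), $\Phi(0)\asymp Q(0)$.

By (C.7), $V\ge c\operatorname{diag}(\nu_\ell^{2H})$. The function $x\mapsto x^{-1}-(x+\lambda)^{-1}$ is decreasing and is at most $\lambda^\epsilon x^{-1-\epsilon}$ for $0<\epsilon\le1$. Choose $\epsilon$ with $2H(1+\epsilon)<1$. Monotonicity of eigenvalues and (C.6) give
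$$
\mathrm E\{\Phi(0)-\Phi(\lambda)\}\le C\sum_i m_i^{1+2H}(\lambda m_i^{2H})^\epsilon.
$$
Since $m_i^{2H}\le\varpi^{1/2}$, it follows that $\Phi(\varpi^{-2/3})/\Phi(0)\xrightarrow{P}1$.

Now $2s/(2s+1)\ge4/5$. By (B.2), with probability tending to one we have $\omega_*\ge c\varpi$, and hence $\lambda_*\log N\le\varpi^{-2/3}$. Both $\omega_*=\Phi(\lambda_*)$ and $\tau=\Phi(\lambda_*\log N)$ are therefore equivalent to $\Phi(0)$. Also $\kappa\le1$ and $\lambda_*w\le1/\log N$, so Theorem 2(ii) applies.

*(ii)* Apply (C.8) to the coordinate vectors, and use (C.9) and $(V+\lambda I)^{-1}\le\lambda^{-1}I$. This gives, for $\lambda\ge0$,
$$
\frac{Q(\lambda\log S)}{\varsigma^2+2/\log S}\le\Phi(\lambda)\le\frac{Q(\lambda/\varsigma^2)+Q'}{\varsigma^2}+CN.
$$
Lemma 3 yields the assertion about $\Phi(0)$. It also shows that $\Phi(\lambda)/\varpi\xrightarrow{P}1$ for every nonrandom $\lambda=S^{-\alpha+o(1)}$. Since $m_i^2\le2S$, we have $\varpi\asymp S\log S$. Using (B.2) at $k^{2s+1}=(1\pm\epsilon)\varpi$ proves $\omega_*/\varpi\xrightarrow{P}1$.

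Divide the weights (4.2) by $\varsigma^2$, which leaves $\hat\gamma$ unchanged. Then $\tau=\varsigma^{-2}\tilde Q(S^{-\alpha})$ is equivalent to $\omega_*$, and $\lambda_*w=O_P\{(\log S)^{-\alpha}\}$.

The spectral density is $\varsigma^2/\{2\pi(\phi^2+\xi^2)\}\le\varsigma^2/(2\pi\xi^2)$. By Plancherel's identity, for arbitrary coefficients $a$ attached to the gaps,
$$
\operatorname{Var}\Big(\sum_{\text{gaps}}a\,\nabla e\Big)\le\varsigma^2\sum_{\text{gaps}}a^2\Delta.
$$
Hence $\kappa\le1$, and Theorem 2(ii) applies.

*(iii)* By (C.7), (C.9) and Lemma 3, with probability tending to one,
$$
\Phi(\lambda)\asymp Q(\lambda^{1/(2H)})\asymp S\lambda^{1/(2H)-1}
$$
for any nonrandom $\lambda$ with $\lambda^{1/(2H)}=S^{-\alpha+o(1)}$. The constants do not depend on the sequence $\lambda$. By (B.2), $k_*\asymp S^{H/(s+H)}$, so $\omega_*\asymp\varpi$.

For the stated weights, monotonicity of $\Phi$ gives $\tau\asymp a_N^{1/(2H)-1}\omega_*$. Also $\kappa\le1$ and $\lambda_*w\le1/a_N$. Thus (B.1) gives $Kw+b_N^2=o(\tau)$. Taking $\lambda=\epsilon a_N\lambda_*$ in (3.6) gives
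$$
1\ge\chi/\tau\ge c\epsilon^{1-1/(2H)}-\epsilon,
$$
and the right side is positive for a small fixed $\epsilon$. Theorem 1(iii) applies. ∎

### B.4. Proof of Theorem 4

For $H\le1/2$, (3.5) holds along every sequence in $\mathcal P_N$. Hence $\mathcal R\le q^\top\Gamma^+q$.

For the lower bound we place random bumps on the link. Such priors are classical in proofs that an information bound is unattainable (Ritov and Bickel, 1990). Shen et al. (2020) combine them with the sparse occupancy of a random design. Here the bumps will cancel the signal across all the shortest gaps simultaneously.

*Step 1: the prior.* Put $a=(a_1^\top,a_2^\top)^\top=\Gamma^+q/(q^\top\Gamma^+q)$. Then
$$
q^\top a=1,\qquad a_2^\top\bar\theta=0,\qquad a^\top\Gamma a=1/(q^\top\Gamma^+q).
$$
Write $U=X^\top\bar\theta$. By Assumption 3 and polynomial approximation, we can choose a polynomial $\mu$ such that
$$
\zeta=a_1^\top Z+\dot{\bar\eta}(U)a_2^\top X-\mu(U)
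$$
has mean zero and variance $\sigma_\zeta^2$ arbitrarily close to $a^\top\Gamma a$. Constants below may depend on $\mu$.

Let $J=\lceil\varpi^{1/(2s+1)}\rceil$. Let $\psi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_j\psi(u-j)=1$. Consider the submodel
$$
\beta_v=\bar\beta+va_1,\qquad \theta_v=\frac{\bar\theta+va_2}{\|\bar\theta+va_2\|},\qquad \eta_{v,\xi}(u)=\bar\eta(u)-v\mu(u)+\sum_{|j|\le J}\xi_j\psi(Ju-j),
$$
where $|v|\le M_0\varpi^{-1/2}$ and $|\xi_j|\le c_1J^{-s}$. For a small fixed $c_1$ and any fixed $M_0$, it lies in $\mathcal P_N$ for large $N$. Give the coordinates independent cosine-squared densities on these intervals. Such a density on $[-b,b]$ has Fisher information $\pi^2/b^2$.

We use the directional van Trees inequality (Gill and Levit, 1995). For a smooth target $\Psi$, a fixed direction $u$, model information $I_m$ and prior information $I_\pi$, it states that
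$$
\mathrm E(T-\Psi)^2\ge\frac{(\mathrm E\,\partial_u\Psi)^2}{u^\top(\mathrm EI_m+I_\pi)u}.
$$
We apply it conditionally on the design, meaning the covariates and visit times. The direction is $(1,-z)$ in the coordinates $(v,\xi)$, where $z=(z_j)$ may depend on the design. Let $y(v,\xi)$ be the derivative of the mean of $Y$ in this direction. The conditional Bayes risk for $q^\top\gamma$ is then at least $(1+o(1))/\mathcal J$, where
$$
\mathcal J=\sup_{v,\xi}y^\top V^{-1}y+\pi^2c_1^{-2}J^{2s}\|z\|^2+\pi^2\varpi/M_0^2. \tag{B.3}
$$
At the origin, $y$ has entries $y^0_\ell=\zeta_\ell-g(U_\ell)$, with $g(u)=\sum_jz_j\psi(Ju-j)$. Put
$$
\mathcal J_0=y^{0\top}V^{-1}y^0+\pi^2c_1^{-2}J^{2s}\|z\|^2.
$$

We claim that for every small $\epsilon>0$ there are a vector $z$ and a design event $G$ such that $\|z\|^2=O_P(J)$, $\liminf P(G)\ge1-C\epsilon$, and
$$
\limsup\mathrm E(1_G\mathcal J_0/\omega_*)\le\begin{cases}\sigma_\zeta^2+C\epsilon^{1/2},&H\le1/2,\\ C_\epsilon,&H>1/2.\end{cases} \tag{B.4}
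$$
For $H<1/2$, take $z=0$. The mean of $\mathcal J_0$ given the times is $\sigma_\zeta^2\Phi(0)$, so the claim follows from Theorem 3(i). Steps 2 and 3 prove it for $H\ge1/2$.

*Step 2: cancellation across short gaps.* Call a gap short if its length is at most $x=\epsilon^2J/S$, and long otherwise. Note that $x=S^{-\alpha+o(1)}$ and $\alpha>2/3$.

Let $\mathcal V$ be the set of endpoints of short gaps. We have $\mathrm E|\mathcal V|\le CSx$, so $|\mathcal V|\le\epsilon J$ with probability at least $1-C\epsilon$. The probability of three consecutive short gaps is at most
$$
C\sum_i m_i^4x^3\le CS^2x^3\to0.
$$
Condition on times for which $|\mathcal V|\le\epsilon J$ and no three consecutive gaps are short.

Form a multigraph on $\mathcal V$. Each short gap is a *time edge*. Two vertices are joined by an *index edge* if $|U_\ell-U_{\ell'}|\le2/J$. The time edges alone form disjoint paths with at most three vertices.

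Cutting a simple path or cycle at its index edges leaves segments of time edges, some of which may be single vertices. Each oriented segment has at most $3|\mathcal V|$ possible choices, and at most three if its first vertex is given. The index edges of a simple path form a forest, and so do those of a simple cycle that contains a time edge. Since $U$ has a bounded density, $r$ such edges are all present with probability at most $(C/J)^r$. It follows that:

* the expected number of simple paths from a given vertex with $r$ index edges is at most $3(C\epsilon)^r$;
* the expected number of simple cycles containing a time edge, including cycles of length two, is at most $\sum_{r\ge1}(C\epsilon)^r=O(\epsilon)$.

Let $G$ require the above conditions on the times and the absence of such cycles. Put $z=0$ outside $G$.

On $G$, assign the value $g_\ell=0$ to the first vertex of each component. Extend the assignment by using increment zero along index edges and increment $\nabla\zeta$ along time edges. This is consistent, because every cycle consists of index edges.

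If a simple path from $\ell$ to the first vertex of its component has $r$ index edges, then $g_\ell$ is a signed sum of at most $2(r+1)$ values of $\zeta$. Since $\mathrm E(\zeta^2\mid U)\le C$, the path count gives
$$
\mathrm E(1_Gg_\ell^2\mid\text{times})\le C\sum_{r\ge0}(r+1)^2(C\epsilon)^r\le C. \tag{B.5}
$$

Set $z_j=g_\ell$ if $|JU_\ell-j|<1$ for some $\ell\in\mathcal V$, and $z_j=0$ otherwise. Two vertices that qualify for the same $j$ are joined by an index edge, so $z_j$ is well defined. The partition of unity gives $g(U_\ell)=g_\ell$ on $\mathcal V$. Consequently, on $G$,
$$
\nabla y^0=0\quad\text{across every short gap}.
$$
Moreover, $\|z\|^2\le2\sum_{\ell\in\mathcal V}g_\ell^2$, so $\mathrm E(\|z\|^2\mid\text{times})\le C\epsilon J$.

*Step 3: the long gaps.* Expectations in this step are conditional on the times. For $\ell\notin\mathcal V$, the index $U_\ell$ is independent of $z$. Thus
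$$
\mathrm Eg(U_\ell)^2\le C\,\mathrm E\|z\|^2/J\le C\epsilon.
$$
A long gap with neither endpoint in $\mathcal V$ therefore has $\mathrm E(\nabla y^0)^2\le2\sigma_\zeta^2+C\epsilon^{1/2}$. A long gap with an endpoint $\ell\in\mathcal V$ has length at least $\nu'_\ell$, and $\mathrm E1_G(\nabla y^0)^2\le C$ by (B.5). By (C.8),
$$
\mathrm E(1_G\mathcal J_0)\le C_H(\sigma_\zeta^2+C\epsilon^{1/2})\tilde Q(x)+C(Q'+N)+C\epsilon\varpi.
$$

Lemma 3 gives $Q'+N=o_P(\varpi)$. If $H=1/2$, then $C_H\tilde Q(x)/\omega_*\xrightarrow{P}1$. If $H>1/2$, then $\tilde Q(x)\le C_\epsilon\omega_*$ with probability tending to one. Intersecting $G$ with suitable time events of probability tending to one proves (B.4).

*Step 4: conclusion.* Uniformly on the support of the prior,
$$
\|y-y^0\|_\infty\le C(|v|+J^{1-s}+J\|z\||v|)=O_P(J^{1-s}).
$$
By (C.7), $(y-y^0)^\top V^{-1}(y-y^0)=O_P\{J^{2-2s}Q(0)\}$. This is $o_P(\varpi)$ in all cases. For $H\le1/2$ we have $Q(0)=O_P(\varpi)$. For $H>1/2$ we have $Q(0)=O_P(S^{2H})=O_P(J^{2s+2H})$, and $2+2H<2s+1$.

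Shrink $G$, losing probability at most $\epsilon+o(1)$, so that on $G$ this quadratic form is at most $\epsilon^2\omega_*$ and $C_\epsilon^{-1}\le\omega_*/\varpi\le C_\epsilon$. For large $M_0$, (B.3) gives
$$
\mathcal J\le(1+\epsilon)\mathcal J_0+3\epsilon\omega_*\quad\text{on }G.
$$

Clipping $T$ to the range of $q^\top\gamma$ in the submodel does not increase the loss. After clipping, the truncation at $M$ is inactive on $G$ when $M$ is large. By the Cauchy–Schwarz inequality, the Bayes risk is at least
$$
(1+o(1))\,\mathrm E(1_G\omega_*/\mathcal J)\ge(1+o(1))\frac{P(G)^2}{\mathrm E(1_G\mathcal J/\omega_*)}.
$$
For $H>1/2$, (B.4) gives $\mathcal R>0$. For $H\le1/2$, let $\epsilon\to0$ and then $\sigma_\zeta^2\to a^\top\Gamma a$ to obtain $\mathcal R\ge q^\top\Gamma^+q$. ∎

## Appendix C: Auxiliary lemmas

We use the inequality of von Bahr and Esseen (1965): for independent centered variables and $1\le r\le2$,
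$$
\mathrm E\Big|\sum\xi_\ell\Big|^r\le2\sum\mathrm E|\xi_\ell|^r.
$$

**Lemma 1.** *Under Assumptions 1–4, if $K\to\infty$, there is a nonrandom $\epsilon_N\to0$ such that the event*
$$
\mathcal E=\Big\{\|\tilde\gamma-\gamma_0\|\le1/\log K,\ \ \sup_{x\in\mathcal X}|\dot{\tilde\eta}(x^\top\theta_0)-\dot\eta_0(x^\top\theta_0)|\le\epsilon_N\Big\}
$$
*has probability tending to one.*

*Proof.* Put $\varphi=f_{\gamma,\eta}-f_{\gamma_0,\eta_0}$, and let $\tilde\varphi$ be its value at the pilot estimator. By the minimizing property, the sample variance of $\tilde\varphi$ is at most twice its sample covariance with the errors.

The functions $x\mapsto\eta(x^\top\theta)$ form a bounded class with sup-norm entropy $O(1/\epsilon)$. We apply symmetrization and the sub-Gaussian entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.2.8), conditionally on $e$. They show that the sample covariance of $\varphi$ with the errors is $O_P(K^{-1/2})$ uniformly on $\mathcal P$.

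The same argument bounds the sampling errors of the first two moments of $\varphi$, apart from the term in $ZZ^\top$. That term has error $O_P(K^{-\delta/(2+\delta)})$ by the von Bahr–Esseen inequality. Hence the population standard deviation of $\tilde\varphi$ is $O_P(K^{-c})$.

The space $\mathcal P$ is compact in $\mathbb R^{d+p}\times C^1$. By Assumption 4, $\operatorname{Var}(f_{\gamma,\eta}-f_{\bar\gamma,\bar\eta})=0$ forces $\gamma=\bar\gamma$. It also forces $\dot\eta=\dot{\bar\eta}$ on the nondegenerate interval $\{x^\top\bar\theta:x\in\mathcal X\}$. Thus $\tilde\gamma-\gamma_0$ and the supremum in $\mathcal E$ tend to zero in probability.

Uniformly on $\mathcal X$, we now have
$$
\tilde\varphi=(\tilde\eta-\eta_0)(X^\top\theta_0)+Z^\top(\tilde\beta-\beta_0)+\dot\eta_0(X^\top\theta_0)X^\top(\tilde\theta-\theta_0)+o_P(\|\tilde\theta-\theta_0\|).
$$
Subtracting the conditional mean given $X^\top\theta_0$ cannot increase the variance. It leaves $\Lambda_\ell^\top(\tilde\gamma-\gamma_0)$ plus a remainder of the order displayed. Since $(\tilde\theta+\theta_0)^\top(\tilde\theta-\theta_0)=0$, the rank condition shows that the standard deviation of $\tilde\varphi$ is at least $c\|\tilde\gamma-\gamma_0\|$ with probability tending to one. Therefore $\tilde\gamma-\gamma_0=O_P(K^{-c})$. ∎

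The next proof adapts the projection arguments of Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018). Zhang et al. (2024) likewise use the randomness of the regressors to handle correlated errors.

**Lemma 2.** *Assume the standing conditions of Theorem 1, with $c_0$ small enough. Let $\theta$ be a nonrandom unit vector.*

*(i) For large $N$, uniformly over $\|\theta-\theta_0\|\le2h\le2/\log K$,*
$$
P\{\mathcal E,\ \|F(\theta)-\gamma_0\|>h/2\}\le C(K^{-c}+r_N/h).
$$

*(ii) Under the conditions of Theorem 1(ii), if $\|\theta-\theta_0\|=O(r_N)$, then $F(\theta)$ has the expansion (3.1).*

*Proof.* Drop the subscript from $A_\theta$ and $D_\theta$, and put $U_\ell=X_\ell^\top\theta$. Let $\mathcal F$ be generated by $e$ and the pilot covariates. All bounds below are on $\mathcal E\in\mathcal F$.

*Preliminary bounds.* The matrix $W-A$ equals $W^{1/2}OW^{1/2}$, where $O$ is an orthogonal projection of rank at most $CK$ that is independent of $e$. Consequently,
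$$
0\le A\le W,\qquad \operatorname{tr}(W-A)\le CKw,\qquad \mathrm E\,e^\top(W-A)e\le CK\kappa. \tag{C.1}
$$

Suppose that a vector $R$ is obtained by applying an $\mathcal F$-measurable function to each $(X_\ell,Z_\ell)$. Let $R^\circ$ have zero entries on $\mathcal I$ and conditionally centered entries elsewhere. The matrix $A$ annihilates constants and the pilot coordinates. Hence, for $\ell\notin\mathcal I$,
$$
AR=AR^\circ,\qquad \mathrm E(R^{\circ\top}WR^\circ\mid\mathcal F)\le\tau\operatorname{Var}(R_\ell\mid\mathcal F). \tag{C.2}
$$

Next, let $\xi$ have independent centered rows with bounded moments of order $2+\delta$, and let $G$ be fixed with $0\le G\le W$. Then
$$
\mathrm E\Big\|\xi^\top G\xi-\sum_\ell G_{\ell\ell}\operatorname{Cov}(\xi_\ell)\Big\|\le C\tau(w/\tau)^{\delta/(2+\delta)}\le C\tau K^{-c}. \tag{C.3}
$$
Indeed, the off-diagonal part has second moment at most $C\operatorname{tr}G^2\le Cw\tau$. The diagonal part is bounded by the von Bahr–Esseen inequality with $r=1+\delta/2$.

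*Decomposition.* Outside $\mathcal I$, write $D=\Lambda_\theta+\bar D$, where the rows of $\bar D$ are the conditional means given $\mathcal F$ and $U_\ell$. Set the rows of $\Lambda_\theta$ in $\mathcal I$ to zero. The rows of $\bar D$ are uniformly Lipschitz functions of $U_\ell$.

Let $R_1$ and $R_2$ be the errors of piecewise polynomial approximations to $\eta_0(U_\ell)$ and to $\bar D$. Their entries are $O(K^{-s})$ and $O(K^{-1})$, respectively. Since
$$
(I-\theta\theta^\top)\theta_0=\theta_0-\theta+\theta\|\theta-\theta_0\|^2/2,
$$
Taylor expansion gives
$$
AD=A(\Lambda_\theta+R_2^\circ),\qquad AY=A(DP_\theta\gamma_0+R_0^\circ+R_1^\circ+e),
$$
where the linearization error satisfies $\|R_0\|_\infty\le Ch(h+\epsilon_N)$.

*The Gram matrix.* Let $\Gamma_\ell$ be the covariance of the $\ell$th row of $\Lambda_\theta$ given $\mathcal F$ and $U_\ell$. These matrices are bounded. Given $\mathcal F$ and all the indices, (C.3) compares $\Lambda_\theta^\top A\Lambda_\theta$ with $\sum A_{\ell\ell}\Gamma_\ell$. By (C.1), replacing $A_{\ell\ell}$ by $W_{\ell\ell}$ changes this sum by at most $CKw$.

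Given $\mathcal F$, the entries of $\sum W_{\ell\ell}\Gamma_\ell$ have variance at most $Cw\tau$. Its mean is $\{\tau+O(Kw)\}\{\Gamma+o(1)\}$. By (C.2), $\mathrm E\|R_2^{\circ\top}AR_2^\circ\|\le C\tau K^{-2}$, and the Cauchy–Schwarz inequality controls the cross terms. Thus, except with probability $CK^{-c}$,
$$
\|D^\top AD/\tau-\Gamma\|\le CKw/\tau+o(1).
$$

The matrix $D^\top AD$ annihilates $(0^\top,\theta^\top)^\top$. For small $c_0$ it therefore has the same range as $P_\theta$, and $\|(D^\top AD)^+\|\le C/\tau$. If $Kw=o(\tau)$, then also $\tau(D^\top AD)^+\xrightarrow{P}\Gamma^+$.

Except with probability $CK^{-c}$, (C.3) gives $R_0^{\circ\top}WR_0^\circ\le C\tau h^2(h+\epsilon_N)^2$. It follows that
$$
F(\theta)=\Pi\big[\gamma_0+(D^\top AD)^+\Xi+O\{h(h+\epsilon_N)\}\big],\qquad \Xi=D^\top A(R_1^\circ+e). \tag{C.4}
$$

*The score.* We have
$$
\Xi-\Lambda_\theta^\top We=-\Lambda_\theta^\top(W-A)e+\Lambda_\theta^\top AR_1^\circ+R_2^{\circ\top}AR_1^\circ-R_2^{\circ\top}(W-A)e+R_2^{\circ\top}We.
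$$
For the first two terms, condition on $\mathcal F$ and the indices, and use $G^2\le wG$ for $0\le G\le W$. For the next two, use the Cauchy–Schwarz inequality. By (C.1) and (C.2), the expected norms of these four terms are bounded by constant multiples of the four terms of $b_N$, in order. Conditioning on $\mathcal F$ bounds the last term by $C\chi^{1/2}/K$.

Outside $\mathcal I$, the rows of $\Lambda_\theta-\Lambda$ are i.i.d. and centered given $\mathcal F$, and they are uniformly $o(1)$. The contribution of $\mathcal I$ to $\Lambda^\top We$ has second moment at most $CK\|WVW\|\le CKw\kappa$. Hence
$$
\mathrm E\,1_{\mathcal E}\|\Xi-\Lambda^\top We\|\le Cb_N+o(\chi^{1/2}). \tag{C.5}
$$

Also $\mathrm E\|\Lambda^\top We\|^2\le C\chi$ and $\|\Pi(\gamma)-\gamma_0\|\le2\|\gamma-\gamma_0\|$. Part (i) follows from (C.4), (C.5) and Markov's inequality. For part (ii), take $h\asymp r_N$. The derivative of $\Pi$ at $\gamma_0$ is $P_{\theta_0}$, and $P_{\theta_0}\Gamma^+\to\Gamma^+$, so (C.4) and (C.5) give the expansion. ∎

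Let $\nu_\ell$ and $\nu'_\ell$ be the distances from visit $\ell$ to the nearest and second nearest visits of the same subject. Put $\nu'_\ell=1$ if that subject has two visits. Define
$$
Q(x)=\sum_\ell(\nu_\ell\vee x)^{-2H},\qquad \tilde Q(x)=2\sum_{\text{gaps}}(\Delta\vee x)^{-2H},\qquad Q'=\sum_\ell(\nu'_\ell)^{-2H}.
$$
For a visit of subject $i$, union bounds give
$$
P(\nu_\ell\le y)\le Cm_iy,\qquad P(\nu'_\ell\le y)\le(Cm_iy)^2. \tag{C.6}
$$

**Lemma 3.** *Suppose that Assumption 5 holds with $H\ge1/2$. Let $x=S^{-a+o(1)}$ be nonrandom, with $1/2<a<1$.*

*(i) If $H=1/2$, then*
$$
Q(x)=(1+o_P(1))\,2\int f_T^2\ \sum_i m_i(m_i-1)\log(S^a/m_i).
$$
*The same formula with $a=1$ holds for $Q(0)$.*

*(ii) If $H>1/2$, then $Q(x)\asymp Sx^{1-2H}$ with probability tending to one, with constants that do not depend on the sequence $x$. Also $Q(0)=O_P(S^{2H})$.*

*(iii) In both cases $Q'+N=o_P\{Q(x)\}$ and $\tilde Q(x)/Q(x)\xrightarrow{P}1$.*

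*Proof.* Put $S_H=\sum_i m_i^{1+2H}$. Then $N\le S_H$, and (C.6) gives $\mathrm EQ'\le CS_H$. Assigning each gap to both of its endpoints shows that $0\le\tilde Q(x)-Q(x)\le Q'$.

Let $g_i(y)=(y\vee x)^{-2H}1\{y\le1/m_i\}$, and put
$$
\Sigma=\sum_i\sum_{j\ne j'}g_i(|t_{ij}-t_{ij'}|).
$$
A visit at distance $y$ fails to be the nearest one with probability at most $Cm_iy$. A nearest visit farther away than $1/m_i$ contributes at most $m_i^{2H}$ to $Q(x)$. Hence
$$
\mathrm E|Q(x)-\Sigma|\le C\sum_i m_i^3\int_0^{1/m_i}y^{1-2H}\,dy+S_H\le CS_H.
$$

The distance between two visit times has a bounded density that tends to $2\int f_T^2$ at zero. Also $x\max_i m_i\le S^{-c}$. Integration shows that $\mathrm E\Sigma$ has the asymptotic form stated for $Q(x)$, and that $S_H=o(\mathrm E\Sigma)$.

Terms of $\Sigma$ with disjoint pairs of visits are independent. Given one visit time, the mean of a term is at most $C\,\mathrm E\Sigma/S$. Therefore
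$$
\frac{\operatorname{Var}\Sigma}{(\mathrm E\Sigma)^2}\le\frac{CSx^{1-4H}}{(\mathrm E\Sigma)^2}+\frac{C\sum_i m_i^3}{S^2}\to0.
$$
This proves all the assertions except those about $Q(0)$.

For any $x$ we have $P\{Q(0)\ne Q(x)\}\le CSx$. If $H=1/2$, the calculation above remains valid at $x=1/(S\log S)$, which completes (i). If $H>1/2$, take $x=\epsilon/S$ and use $\mathrm EQ(x)\le CSx^{1-2H}$ to complete (ii). ∎

**Lemma 4.** *Under Assumption 5, almost surely, for all $y\in\mathbb R^N$ and $\lambda\ge0$,*
$$
y^\top V^{-1}y\le C\sum_\ell y_\ell^2\nu_\ell^{-2H}, \tag{C.7}
$$
$$
y^\top V^{-1}y\le C_H\sum_{\text{gaps}}(\nabla y)^2\Delta^{-2H}+C\|y\|^2\qquad\text{if }H\ge1/2, \tag{C.8}
$$
$$
\{(V+\lambda I)^{-1}\}_{\ell\ell}\ge(C'_H\nu_\ell^{2H}+2\lambda)^{-1}. \tag{C.9}
$$
*For $H=1/2$ one may take $C_H=\varsigma^{-2}$ and $C'_H=\varsigma^2$.*

*Proof.* It suffices to consider one subject, with ordered visit times $t_1,\dots,t_m$.

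Assumption 5 gives $\operatorname{Var}\{e(t)-e(t')\}\le C'_H|t-t'|^{2H}$. Let $u$ be the difference of the coordinate vectors of visit $\ell$ and its nearest visit. The Cauchy–Schwarz inequality gives
$$
1\le\{(V+\lambda I)^{-1}\}_{\ell\ell}\ u^\top(V+\lambda I)u,
$$
which proves (C.9).

For $H=0$, (C.7) follows from $V\ge cI$. For $H>0$, write $\|\cdot\|_{(r)}$ for the $L^2$ Sobolev norm of order $r$ on $\mathbb R$. Let $g$ be smooth and compactly supported, with $g(t_j)=y_j$. Fourier inversion and the lower spectral bound give $(u^\top y)^2\le C\|g\|_{(H+1/2)}^2\,u^\top Vu$ for every $u$. Hence
$$
y^\top V^{-1}y\le C\|g\|_{(H+1/2)}^2.
$$

Let $\psi_j$ be translated copies of a fixed smooth bump, dilated by factors $l_j\le1$, whose supports do not overlap. Then
$$
\Big\|\sum_ju_j\psi_j\Big\|_{(r)}^2\le C\sum_ju_j^2l_j^{1-2r},\qquad 0\le r\le2. \tag{C.10}
$$
For $r=0$ and $r=2$ this follows by scaling. The intermediate cases follow by complex interpolation of weighted $L^2$ spaces (Bergh and Löfström, 1976, Chapter 5). To obtain (C.7), place a bump of height $y_j$ and radius $\nu_j/2$ at each $t_j$, and take $r=H+1/2$.

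For $H>1/2$, add the points $t_1-1$ and $t_m+1$, with value zero at each. On every gap, let $\dot g$ be a bump with integral $\nabla y$. Since $g$ is supported in an interval of length at most three, the Poincaré inequality gives $\|g\|_{(H+1/2)}\le C\|\dot g\|_{(H-1/2)}$. Now (C.10) yields (C.8).

For $H=1/2$, put $\varrho_j=e^{-\phi(t_{j+1}-t_j)}$. The Markov property gives
$$
\sigma^2y^\top V^{-1}y=y_1^2+\sum_j\frac{(y_{j+1}-\varrho_jy_j)^2}{1-\varrho_j^2}
=y_1^2+\sum_j\Big\{\frac{(y_{j+1}-y_j)^2}{2\sinh\{\phi(t_{j+1}-t_j)\}}+\frac{y_{j+1}^2-\varrho_jy_j^2}{1+\varrho_j}\Big\}.
$$
Since $\sinh x\ge x$ for $x\ge0$, (C.8) holds with $C_H=\varsigma^{-2}$. ∎
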